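# Robustness and proper efficiency in multi-objective programming without Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zamani, Soleimani-damaneh and Kabgani (2015) proved that, for locally Lipschitz objectives, a robust efficient solution is properly efficient if the feasible set is compact or the problem is convex. We determine what this implication becomes for an arbitrary feasible set in $\mathbb R^n$ and $p\ge2$ arbitrary objectives. If a simple growth condition fails, there is no properly efficient solution. If it holds, a robust solution is proper wherever the objectives are calm from below, and the improper robust solutions form a $(p-1)$-rectifiable set of zero $(p-1)$-dimensional Hausdorff measure. For bounded objectives, we also obtain a tail estimate of optimal order for the trade-offs.

The description of the exceptional set is exact. If $p\le n+1$ and the feasible set is a convex body, every rectifiable null subset arises from some bounded, in general discontinuous, objective function. For continuous objectives on a convex body, we characterize the finite measures with respect to which almost every robust solution is proper. The qualitative results extend to closed convex pointed ordering cones with nonempty interior.

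*Keywords:* Multiple objective programming; Robust solution; Proper efficiency; Hausdorff measure; Optimal transport

## 1. Introduction

An efficient solution of a multi-objective problem can be unsatisfactory in two ways. It may lose its efficiency after a small error in the data, and it may admit unbounded trade-offs between the objectives. Proper efficiency (Geoffrion, 1968) excludes the second defect. Georgiev, Luc, and Pardalos (2013) addressed the first one for linear problems, by calling a solution robust if it stays efficient under all small changes of the objective coefficients.

Zamani, Soleimani-damaneh, and Kabgani (2015) carried this notion over to nonlinear problems. Their main result is that robustness implies proper efficiency, for locally Lipschitz objectives on a compact set (their Theorem 3.1) and for convex programs (their Theorem 3.8). Rahimi and Soleimani-damaneh (2018, 2019) treated general ordering cones, and related robustness to isolated and proper efficiency. A local implication from isolated to proper efficiency, for Lipschitz data, had been obtained by Ginchev, Guerraggio, and Rocca (2005). More recently, Rahimi and Soleimani-damaneh (2025, Theorem 5) allowed more general uncertainty sets, again assuming either compactness and local Lipschitz continuity, or convexity. To our knowledge, the known forms of the implication all rely on such control of the objectives near the solution.

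In this paper, we keep the perturbation model of Zamani et al. (2015) and remove the assumptions on the problem. Let $R$ and $P$ be the sets of robust and of properly efficient solutions of a problem with $p$ objectives and $n$ variables. The set $R$ is always $(p-1)$-rectifiable, so its natural measure is the Hausdorff measure $\mathcal H^{p-1}$. We prove that either $P=\emptyset$ or
$$\mathcal H^{p-1}(R\setminus P)=0 .$$
More precisely, the equality holds under a growth condition that is necessary for $P\neq\emptyset$. Under the same condition, $R\setminus P$ contains no point at which the objectives are calm from below, which recovers both theorems of Zamani et al. (2015). If each objective ranges in an interval of length $D$, the solutions with robustness radius at least $r$ and a trade-off larger than $t$ have measure at most $p(p-1)(D/r)^{p-1}/t$. No Lipschitz constant enters this bound.

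We then show that nothing more can be said about $R$ and $R\setminus P$. On a convex body, with $p\le n+1$, any rectifiable set and any null subset of it are the sets $R$ and $R\setminus P$ for some bounded objective function. For $p\ge n+2$, the measure statement is vacuous, and every subset of the body is then a set $R\setminus P$. For continuous objectives we prove the corresponding converse for measures. The constructions rest on a geometric lemma, obtained from optimal transport, which spreads a rectifiable null set into widely separated clusters without decreasing any distance.

Section 2 contains the preliminaries. The main theorem is proved in Section 3, and the trade-off estimate in Section 4. Section 5 characterizes the exceptional sets, and Section 6 deals with general ordering cones.

## 2. Preliminaries

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\Omega, \tag{1}$$
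where $\Omega\subseteq\mathbb R^n$ has at least two points, $p\geq2$, and $f:\Omega\to\mathbb R^p$ is arbitrary. Throughout, $m:=p-1$.

We use the Euclidean norm for vectors and the Frobenius norm for matrices. The closed ball with centre $x$ and radius $s$ is $B(x,s)$, and $B_s$ is the ball $B(0,s)$ of $\mathbb R^m$. Lebesgue outer measure is denoted by $|\cdot|$, and $\mathcal H^m$ is Hausdorff outer measure, normalized to agree with $|\cdot|$ on $\mathbb R^m$. A set is *$m$-rectifiable* if it is covered by countably many Lipschitz images of $\mathbb R^m$; no null set is discarded in this definition. A *convex body* is a compact convex set with nonempty interior. For the area formula and the theorems of Kirszbraun, Rademacher and Vitali, see Federer (1969) and Evans and Gariepy (1992).

Put $K:=\mathbb R^p_+$ and
$$\sigma(y):=\operatorname{dist}(y,-K)=\|y^+\|,$$
where $y^+$ is the componentwise positive part of $y$. The function $\sigma$ is sublinear and 1-Lipschitz, and it vanishes exactly on $-K$. Let $e:=p^{-1/2}(1,\dots,1)$, let $H:=e^\perp$, and let $\pi$ be the orthogonal projection onto $H$.

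**Definition 2.1.** A point $\bar x\in\Omega$ is *efficient* if no $x\in\Omega$ satisfies $f(x)-f(\bar x)\in-K\setminus\{0\}$.

**Definition 2.2** (Geoffrion, 1968). An efficient point $\bar x$ is *properly efficient* if its trade-off bound
$$M(\bar x):=\sup\left\{\frac{\max_i\,(f_i(\bar x)-f_i(x))}{\max_j\,(f_j(x)-f_j(\bar x))}:\ x\in\Omega,\ f(x)\ne f(\bar x)\right\}$$
is less than $+\infty$. The set of these points is denoted by $P$.

Since $\|y\|^2=\sigma(y)^2+\sigma(-y)^2$, a point $\bar x\in\Omega$ belongs to $P$ if and only if there is $t>0$ with
$$\|f(x)-f(\bar x)\|\le t\,\sigma(f(x)-f(\bar x))\qquad\forall x\in\Omega. \tag{2}$$

**Definition 2.3** (Zamani et al., 2015). A point $\bar x\in\Omega$ is *robust*, with radius $\epsilon>0$, if it is efficient for the objective function $f(x)+Cx$ on $\Omega$ whenever the $p\times n$ matrix $C$ satisfies $\|C\|<\epsilon$. The set of robust points is denoted by $R$.

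**Definition 2.4.** The function $f$ is *calm from below* at $\bar x$ if there is $L\geq0$ such that $\sigma(f(\bar x)-f(x))\le L\|x-\bar x\|$ for all $x\in\Omega$ near $\bar x$.

The first lemma expresses the known link between robustness and isolated efficiency (cf. Rahimi & Soleimani-damaneh, 2018). We include its proof because our data have no regularity.

**Lemma 2.1.** *A point $\bar x\in\Omega$ is robust if and only if*
$$\rho(\bar x):=\inf_{x\in\Omega\setminus\{\bar x\}}\frac{\sigma(f(x)-f(\bar x))}{\|x-\bar x\|}>0 .$$
*In that case, $\rho(\bar x)$ is its largest robustness radius.*

**Proof.** Let $x\ne\bar x$, $d=x-\bar x$ and $w=f(x)-f(\bar x)$. If $\|C\|<\rho(\bar x)$, then $\sigma(w+Cd)\ge(\rho(\bar x)-\|C\|)\|d\|>0$, so $w+Cd\notin-K$.

Conversely, choose $v$ with $\|v\|=\sigma(w)$ and $w-v\in-K$. For $\eta>0$, the matrix $C=-(v+\eta e)d^T/\|d\|^2$ satisfies $w+Cd\in-K\setminus\{0\}$ and $\|C\|\le(\sigma(w)+\eta)/\|d\|$. Hence no radius exceeds $\rho(\bar x)$. $\square$

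We write $R_r:=\{x\in\Omega:\rho(x)\ge r\}$ for $r>0$.

**Lemma 2.2.** *There exist $\kappa\in(0,1]$ and orthonormal vectors $b,\nu\in\mathbb R^p$ such that:*

(a) *$\sigma(z)\ge\kappa\|z\|$ for all $z\in H$;*

(b) *$\sigma(y)+\sigma(-y)\ge\kappa\|y\|$ for all $y$;*

(c) *$\min\{\sigma(y),\sigma(-y)\}\le\|\pi y\|$ for all $y$;*

(d) *if $0<\sigma(y)\le\kappa\|y\|$, then $\|\pi y\|\ge\kappa\|y\|$;*

(e) *$\sigma(\alpha b+\beta\nu)=\beta$ for all $\alpha,\beta\ge0$, and $\sigma(-b)>0$.*

**Proof.** Since $K\cap H=K\cap(-K)=\{0\}$, parts (a) and (b) follow from the compactness of the unit sphere. The vector $y-\pi y$ is a multiple of $e$, so it or its negative lies in $-K$. This gives (c).

If (d) failed for every $\kappa$, there would be unit vectors $y_k$ with $0<\sigma(y_k)\to0$ and $\pi y_k\to0$. A subsequence would converge to $e$ or to $-e$. Both are impossible, because $\sigma(e)>0$ and $\sigma$ vanishes near $-e$.

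For (e), let $b$ be a unit vector in the boundary of $-K$, and let $\nu$ be an outer unit normal to $-K$ at $b$. Then $\nu\perp b$, the nearest point of $-K$ to $\alpha b+\beta\nu$ is $\alpha b$, and $-b\notin-K$. $\square$

## 3. Robust solutions and proper efficiency

The following growth condition takes the place of compactness and convexity:
$$\exists a>0:\qquad \|f(x)\|\le a\,\bigl(1+\sigma(f(x))\bigr)\qquad\forall x\in\Omega. \tag{A}$$
It says that no objective tends to $-\infty$ much faster than the largest objective grows. Our main theorem is as follows.

**Theorem 3.1.** *Let $\Omega$ and $f$ be arbitrary.*

(i) *The set $R$ is $m$-rectifiable.*

(ii) *If* (A) *fails, then $P=\emptyset$.*

(iii) *If* (A) *holds, then every robust solution at which $f$ is calm from below is properly efficient, and*
$$\mathcal H^{m}(R\setminus P)=0 .$$

**Proof.** (i) For $x,u\in R_r$, Lemma 2.2(c) gives $r\|x-u\|\le\|\pi f(x)-\pi f(u)\|$. Thus $R_r$ is a Lipschitz image of a subset of the $m$-dimensional space $H$. The Lipschitz map extends to $H$, and $R=\bigcup_kR_{1/k}$.

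(ii) If $\bar x$ satisfies (2), then $\|f(x)\|\le(1+t)\|f(\bar x)\|+t\sigma(f(x))$ on $\Omega$. This implies (A).

(iii) Fix $r,N>0$ and put
$$Y:=\{x\in R_r\setminus P:\ \|f(x)\|\le N\}.$$
The set $R\setminus P$ is a countable union of such sets, so it suffices to study $Y$. Let $t\ge\max\{2a,1/\kappa\}$. For each $x\in Y$, choose $x'\in\Omega$ violating (2), and put $w_x:=f(x')-f(x)$ and $s_x:=\|w_x\|/t$. Then
$$0<r\|x'-x\|\le\sigma(w_x)<s_x. \tag{3}$$
With $N_1:=N+a+aN$, condition (A) yields $\|w_x\|\le N_1+a\sigma(w_x)\le N_1+\|w_x\|/2$. Hence
$$\|w_x\|\le2N_1,\qquad s_x\le 2N_1/t. \tag{4}$$

Suppose that $f$ is calm from below at some $x\in Y$, with constant $L$. By (3) and (4), $x'\to x$ as $t\to\infty$. For large $t$, Lemma 2.2(b) therefore gives
$$\kappa\|w_x\|\le\sigma(w_x)+L\|x'-x\|\le(1+L/r)\|w_x\|/t,$$
which is impossible. This proves the first assertion.

For the second one, let $I_x$ be the segment joining $f(x)$ to $f(x')$, and consider the tube
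$$T_x:=\{z\in H:\operatorname{dist}(z,\pi I_x)\le s_x\}.$$
By (3) and Lemma 2.2(d), the segment $\pi I_x$ has length at least $\kappa ts_x$. Thus
$$\mathcal H^m(T_x)\ge c\,t\,s_x^m, \tag{5}$$
where $c>0$ depends only on $m$ and $\kappa$. By (4), all the tubes lie in $H\cap B(0,N+4N_1)$.

We claim that, for $x,u\in Y$,
$$T_x\cap T_u\ne\emptyset\quad\Longrightarrow\quad r\|x-u\|\le3(s_x+s_u). \tag{6}$$
Indeed, there are $y\in I_x$ and $\tilde y\in I_u$ with $\|\pi(y-\tilde y)\|\le s_x+s_u$. By Lemma 2.2(c) and symmetry, we may assume that $\sigma(y-\tilde y)\le s_x+s_u$. We have $f(x')-y=\alpha w_x$ and $\tilde y-f(u)=\beta w_u$ for some $\alpha,\beta\in[0,1]$. The robustness of $u$ gives
$$r\|x'-u\|\le\sigma(f(x')-f(u))\le\sigma(\alpha w_x)+\sigma(y-\tilde y)+\sigma(\beta w_u)\le2(s_x+s_u).$$
Together with (3), this proves (6).

By Vitali's covering lemma, there is a countable set $Y'\subseteq Y$ such that the balls $B(x,3s_x/r)$, $x\in Y'$, are disjoint, while the balls $B(x,15s_x/r)$, $x\in Y'$, cover $Y$. By (6), the corresponding tubes are disjoint. Hence (5) gives
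$$\sum_{x\in Y'}s_x^m\le c'/t,$$
with $c'$ independent of $t$. Letting $t\to\infty$ and using (4), we obtain $\mathcal H^m(Y)=0$. $\square$

**Corollary 3.2.** *The conclusions of Theorem 3.1(iii) hold in each of the following cases:*

(a) *at least one properly efficient solution exists;*

(b) *there is $L\geq0$ with $f_i(x)\ge-L(1+\|x\|)$ for all $x\in\Omega$ and all $i$.*

**Proof.** Case (a) follows from Theorem 3.1(ii). In case (b), we may assume that there is some $\bar x\in R$. Then
$$\|f(x)\|\le\sigma(f(x))+\sqrt p\,L(1+\|x\|),\qquad \|x\|\le\|\bar x\|+\frac{\sigma(f(x))+\|f(\bar x)\|}{\rho(\bar x)},$$
and (A) follows. $\square$

**Remark 3.1.** Case (b) covers lower semicontinuous objectives on a compact set, and finite convex functions on $\mathbb R^n$ restricted to any set. Locally Lipschitz functions are calm from below at every point. Hence Corollary 3.2 contains Theorems 3.1 and 3.8 of Zamani et al. (2015). In their Example 3.1, where $f(x)=(-x,x^3)$ on $\mathbb R$, condition (A) fails.

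The next example shows that the exceptional set can have dimension $m$, even for continuous objectives on a compact set.

**Example 3.1.** Let $n=m$, $\Omega=[0,1]^m$ and
$$f(x)=\bigl(x_1,\dots,x_m,\,-\theta(x_1+\dots+x_m)\bigr),$$
where $\theta(\tau)-\tau$ is nondecreasing. For $d=x'-x$ and $z=(d,-\sum_jd_j)\in H$, we have $(f(x')-f(x))^+\ge z^+$. By Lemma 2.2(a), $\rho\ge\kappa$ on $\Omega$, so $R=\Omega$. Increasing $x_1$ shows that, at an interior point, $M(x)$ is at least the upper right derivative of $\theta$ at $\sum_jx_j$.

Let $\mathcal N\subseteq(0,m)$ be a null set of Hausdorff dimension one. Take open sets $U_k\supseteq\mathcal N$ with $|U_k|<2^{-k}$, and use the classical function
$$\theta(\tau)=\tau+\sum_k|U_k\cap(-\infty,\tau]|.$$
It is continuous and has infinite derivative on $\mathcal N$. Thus every interior point with $\sum_jx_j\in\mathcal N$ is robust and improper. These points form a set of dimension $m$.

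## 4. Robustness radius and trade-offs

For bounded objectives, Theorem 3.1 has a quantitative form. The proof combines the value function of a constrained scalarization, whose connection with proper efficiency goes back to Benson and Morin (1977), with F. Riesz's rising sun argument.

**Theorem 4.1.** *Suppose that each $f_i$ takes its values in an interval of length $D$. Then, for all $r,t>0$,*
$$\mathcal H^{m}\bigl(\{x\in\Omega:\ \rho(x)\ge r,\ M(x)>t\}\bigr)\le\frac{p(p-1)}{t}\left(\frac Dr\right)^{m}.$$

**Proof.** We may assume that $f(\Omega)\subseteq[0,D]^p$. The set in question is the union of $Y_1,\dots,Y_p$, where $Y_i$ consists of those $x\in R_r$ for which some $x'\in\Omega$ satisfies
$$f_i(x)-f_i(x')>ts,\qquad s:=\max_j\,(f_j(x')-f_j(x))>0. \tag{7}$$
Fix $i$, and let $\hat f:\Omega\to[0,D]^m$ be obtained from $f$ by deleting the $i$th component. If $x,u\in R_r$ and $f_i(u)\le f_i(x)$, then
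$$r\|u-x\|\le\|(f(u)-f(x))^+\|\le\|\hat f(u)-\hat f(x)\|.$$
Consequently, $\mathcal H^m(Y_i)\le r^{-m}|\hat f(Y_i)|$.

For $z\in\mathbb R^m$, define
$$v(z):=\inf\bigl(\{D\}\cup\{f_i(x):x\in\Omega,\ \hat f(x)\le z\}\bigr).$$
This function takes values in $[0,D]$. It is nonincreasing in each variable, and hence Lebesgue measurable. For efficient $x$ we have $v(\hat f(x))=f_i(x)$. With $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, inequality (7) therefore shows that
$$\hat f(Y_i)\subseteq W:=\{z\in[0,D]^m:\ v(z)-v(z+s\mathbf 1)>ts\text{ for some }s>0\}.$$
By monotonicity, $s$ can be taken rational, so $W$ is measurable.

Fix $z$ and put $\varphi(\tau)=v(z+\tau\mathbf 1)$. Let $Z$ be a compact subset of $\{\tau:z+\tau\mathbf 1\in W\}$, and let
$$J:=\{\tau\in\mathbb R:\ t\,|Z\cap(-\infty,\tau]|\le D-\varphi(\tau)\}.$$
The set $J$ contains every $\tau$ to the left of $Z$. Suppose that $\tau^*=\sup J$ is finite. In the inequality defining $J$, the left side is continuous and the right side is nondecreasing, so $\tau^*\in J$. If $\tau^*\notin Z$, all slightly larger numbers belong to $J$. If $\tau^*\in Z$, then $\tau^*+s\in J$ for the number $s$ given by the definition of $W$. Both cases are contradictory. Hence $J$ is unbounded above, and $|Z|\le D/t$.

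Now use the volume-preserving coordinates $(z_1-z_m,\dots,z_{m-1}-z_m,z_m)$. Each line parallel to $\mathbf 1$ that meets $[0,D]^m$ enters it through one of the $m$ faces $z_j=0$. In the first $m-1$ coordinates, these lines therefore form a set of measure at most $mD^{m-1}$. Fubini's theorem gives $|W|\le mD^m/t$. Summing over $i$ completes the proof. $\square$

The order $1/t$ cannot be improved.

**Example 4.1.** In Example 3.1, take $t\ge1$ and $\theta(\tau)=\tau+\min\{1,\,2t(\tau-\tfrac14)^+\}$. We may take $D=m+1$ and $r=\kappa$, independently of $t$. Every interior point with $\frac14<\sum_jx_j<\frac14+\frac1{2t}$ has $M(x)>t$. These points have volume
$$\frac{(\frac14+\frac1{2t})^m-(\frac14)^m}{m!}\ \ge\ \frac{4^{1-m}}{2\,(m-1)!\;t}.$$

## 5. Characterization of the exceptional sets

In this section we prove the converse of Theorem 3.1. The main task is to represent a rectifiable null set as a Lipschitz image of a set with large gaps around each of its points. Lipschitz maps that collapse compact null sets appear in Gáspár's (2026) solution of Laczkovich's problem. Here the null set has to be the image rather than the source, and the results of that paper are not used.

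A map $h$ is called *expanding* if $\|h(x)-h(x')\|\ge\|x-x'\|$ for all $x,x'$. We say that $E\subseteq\mathbb R^n$ *fits in* $B_s$ if there is an expanding Borel map $E\to B_s$. Here "Borel" refers to the relative topology of $E$.

Every $m$-rectifiable set has a countable partition into relatively Borel sets, each of which fits in a ball. Indeed, it is covered by countably many sets $G(Q)$, with $Q\subseteq\mathbb R^m$ a compact cube and $G$ 1-Lipschitz. The lexicographically least point of $Q\cap G^{-1}(x)$ is an expanding Borel function of $x\in G(Q)$.

**Lemma 5.1.** *Let $E$ fit in $B_1$, let $\mathcal H^m(E)=0$, and let $\varepsilon>0$. Then there is an expanding Borel map $h:E\to B_{36\sqrt m}$ with $|h(E)|<\varepsilon$.*

**Proof.** Let $h_0:E\to B_1$ be expanding and Borel. By Kirszbraun's theorem, its inverse extends to a 1-Lipschitz map $G:\mathbb R^m\to\mathbb R^n$. Choose a Borel set $\hat E\supseteq E$ with $\mathcal H^m(\hat E)=0$, and put $A=B_1\cap G^{-1}(\hat E)$. At almost every point of $A$, the derivative $DG$ exists and has a nontrivial kernel. This follows from the area formula if $m\le n$, and from Rademacher's theorem alone if $m>n$.

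Fix $\eta\in(0,1)$. By the theorems of Lusin and Egorov, there is a compact set $A_0\subseteq A$ with $|A\setminus A_0|<\eta$ on which $DG$ has a nontrivial kernel, $DG$ is continuous, and the differentiability of $G$ is uniform. Choose $0<\delta\le1/\sqrt m$ such that
$$\|G(z')-G(z)-DG(z)(z'-z)\|\le\eta\|z'-z\|,\qquad\|DG(z)-DG(z')\|\le\eta$$
whenever $z,z'\in A_0$ and $\|z-z'\|\le\delta\sqrt m$.

Partition $\mathbb R^m$ by a grid of half-open cubes $Q$ of side $\delta$, with centres $c_Q$. If $Q$ meets $A_0$, choose a unit vector $u_Q$ in the kernel of $DG$ at some point of $Q\cap A_0$, and put $L_Q=I-(1-\eta)u_Qu_Q^T$. For $z,z'\in Q\cap A_0$ and $d=z'-z$,
$$\|G(z')-G(z)\|\le\|d-(u_Q^Td)u_Q\|+2\eta\|d\|\le3\|L_Qd\|. \tag{8}$$
Fix a unit vector $u_0\in\mathbb R^m$ and define
$$T(z):=\begin{cases}c_Q+\dfrac{L_Q(z-c_Q)}{2\sqrt m},&z\in Q\cap A_0,\\[2mm] z+5u_0,&z\in A\setminus A_0.\end{cases}$$
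In the first case, $\|T(z)-c_Q\|\le\delta/4$ and $\|T(z)\|\le2$. In the second, $4\le\|T(z)\|\le6$. We claim that
$$\|G(z)-G(z')\|\le6\sqrt m\,\|T(z)-T(z')\|\qquad\forall z,z'\in A.$$
For two points of $A_0$ in the same cube, this is (8). For two points of $A_0$ in different cubes $Q$ and $Q'$,
$$\|z-z'\|\le2\sqrt m\,\|c_Q-c_{Q'}\|\le4\sqrt m\,\|T(z)-T(z')\|.$$
In the remaining cases, $\|T(z)-T(z')\|\ge\|z-z'\|$. This proves the claim.

Since $\det L_Q=\eta$, we have $|T(A)|\le\eta|B_1|+\eta$. For small $\eta$, the map $h=6\sqrt m\,T\circ h_0$ has the required properties. $\square$

The next lemma uses two published results.

- If $U\subseteq\mathbb R^m$ is nonempty, bounded and open, there is a convex function $\phi$, finite on $\operatorname{int}B_1$, whose gradient carries normalized Lebesgue measure on $B_1$ to normalized Lebesgue measure on $U$ (Brenier, 1991; McCann, 1995).
- If $\phi$ is proper, convex and lower semicontinuous, the map $(I+\partial\phi)^{-1}$ is single-valued and everywhere defined. Both this map and $I-(I+\partial\phi)^{-1}$ are 1-Lipschitz (Moreau, 1965).

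**Lemma 5.2.** *Let $U\subseteq\mathbb R^m$ be nonempty, bounded and open. There is a 1-Lipschitz map $g:\mathbb R^m\to\mathbb R^m$ such that $\|g(z)-z\|\le1$ for all $z$, and*
$$|g^{-1}(Q)|\ge\frac{|B_1|}{|U|}\,|Q|\qquad\text{for every Borel set }Q\subseteq U.$$

**Proof.** Take $\phi$ as in the first result. Without changing it on $\operatorname{int}B_1$, make it lower semicontinuous and equal to $+\infty$ outside $B_1$. Put $\Pi=(I+\partial\phi)^{-1}$ and $g=I-\Pi$. Then $g$ is 1-Lipschitz, and $\Pi$ takes its values in $B_1$.

If $y\in\operatorname{int}B_1$ and $\nabla\phi(y)\in Q$, the point $z=y+\nabla\phi(y)$ satisfies $\Pi(z)=y$ and $g(z)\in Q$. Thus $\Pi(g^{-1}(Q))$ contains a set of measure $|B_1||Q|/|U|$. The 1-Lipschitz map $\Pi$ does not increase measure, and the inequality follows. $\square$

Put $c_m:=3(36\sqrt m+2)$.

**Lemma 5.3.** *Let $E\neq\emptyset$ fit in $B_s$, let $\mathcal H^m(E)=0$, and let $N\ge1$. There are a countable partition of $E$ into nonempty relatively Borel sets $E_j$, numbers $s_j\in(0,s/N]$ and points $z_j\in B_{c_ms}$, such that $E_j$ fits in $B_{s_j}$ and*
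$$\|z_i-z_j\|\ge\|x-x'\|+N(s_i+s_j)\qquad\text{for } i\ne j,\ x\in E_i,\ x'\in E_j .$$

**Proof.** By scaling, we may assume that $s=1$. Let $\Gamma=\Gamma(m,N)\ge1$ be the constant specified below. Lemma 5.1 provides an expanding Borel map $h$ and an open set $U$ with
$$h(E)\subseteq U\subseteq B_{36\sqrt m+1},\qquad|U|<|B_1|/\Gamma.$$
Let $g$ be given by Lemma 5.2.

The maximal half-open dyadic cubes $Q$ with $2N\operatorname{diam}Q\le\operatorname{dist}(Q,\mathbb R^m\setminus U)$ form a partition of $U$. Enumerate them as $Q_1,Q_2,\dots$ and put $s_j=\operatorname{diam}Q_j$. By maximality,
$$2Ns_j\le\operatorname{dist}(z,\mathbb R^m\setminus U)\le6Ns_j\qquad\forall z\in Q_j. \tag{9}$$
Since $|U|<|B_1|$, we have $s_j\le1/N$.

We choose points $w_j\in g^{-1}(Q_j)$ inductively, so that
$$\|w_i-w_j\|>N(s_i+s_j)\qquad\forall i<j. \tag{10}$$
Call $i<j$ *relevant* if the ball $B(w_i,N(s_i+s_j))$ meets $g^{-1}(Q_j)$. As $g$ is 1-Lipschitz, $Q_i$ and $Q_j$ then contain points at distance at most $N(s_i+s_j)$. By (9), this implies $s_j/7\le s_i\le7s_j$. Hence $Q_i$ lies within distance $15Ns_j$ of $Q_j$, and $|Q_i|\ge7^{-m}|Q_j|$.

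The cubes are disjoint, so the number of relevant indices is bounded in terms of $m$ and $N$ alone. Each of the corresponding balls has radius at most $8Ns_j$. Their total volume is therefore at most $\Gamma|Q_j|$, for a constant $\Gamma\geq1$ depending only on $m$ and $N$. This defines $\Gamma$. Since $|g^{-1}(Q_j)|>\Gamma|Q_j|$, a point $w_j$ satisfying (10) exists.

Put $E_j=h^{-1}(Q_j)$ and $z_j=3w_j$, and discard the empty sets $E_j$. A translate of $h$ shows that $E_j$ fits in $B_{s_j}$. Also, $\|z_j\|\le3(\|g(w_j)\|+1)\le c_m$. For $x\in E_i$ and $x'\in E_j$ with $i\ne j$,
$$\|x-x'\|\le\|h(x)-h(x')\|\le s_i+\|g(w_i)-g(w_j)\|+s_j\le2\|w_i-w_j\|.$$
Adding (10) completes the proof. $\square$

We now iterate this lemma. The members of the resulting partitions are called *cells*. Cells at different levels are regarded as different, even if they coincide as sets.

**Lemma 5.4.** *Let $E\ne\emptyset$ fit in a ball, and let $\mathcal H^m(E)=0$. There are a bounded expanding map $h:E\to\mathbb R^m$, successively finer countable partitions $\mathcal F_0=\{E\},\mathcal F_1,\dots$ of $E$ into nonempty relatively Borel cells, and numbers $r_F>0$, with the following properties. If $k\geq1$ and $F\in\mathcal F_k$ has parent $F^-\in\mathcal F_{k-1}$, then:*

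(a) *$kr_F\le r_{F^-}/4$; in particular, $kr_F\le4^{-k}r_E$;*

(b) *$\|h(x)-h(x')\|\le r_F$ for $x,x'\in F$;*

(c) *$\|h(x)-h(x')\|\ge kr_F$ for $x\in F$ and $x'\in E\setminus F$.*

**Proof.** Let $E$ fit in $B_{s_E}$, and put $z_E=0$. Suppose that a cell $F\in\mathcal F_{k-1}$ fits in $B_{s_F}$ and has been assigned a point $z_F$. Apply Lemma 5.3 to $F$ with $N=N_k:=(4k+2)c_m$, and translate the resulting points by $z_F$. This defines the children of $F$, together with their numbers and points.

Put $V_F=B(z_F,2c_ms_F)$ and $r_F=\operatorname{diam}V_F=4c_ms_F$. The ball of a child lies in the ball of its parent. Property (a) holds because $N_k\ge4k$. Define $h(x)$ as the unique point common to the balls $V_F$ with $x\in F$. Then $h$ is bounded and satisfies (b).

Since $\operatorname{diam}F\le2s_F$, two distinct points $x,x'$ are separated at some first level $l$. They then lie in different children $F',F''$ of the same cell, so
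$$\|h(x)-h(x')\|\ge\|x-x'\|+(N_l-2c_m)(s_{F'}+s_{F''})\ge\|x-x'\|+l\,r_{F'}.$$
Thus $h$ is expanding. If $x\in F\in\mathcal F_k$ and $x'\notin F$, then $l\le k$, and (a) gives $lr_{F'}\ge kr_F$. This proves (c). $\square$

The gaps in (c) leave room for outcomes that create large trade-offs without destroying robustness. Identify $\mathbb R^m$ isometrically with $H$, so that $h$ maps into $H$. Fix $k_0$ such that
$$\sqrt k+2\le\kappa k/4\quad\text{and}\quad\sqrt k\,\sigma(-b)\ge4\qquad\forall k\ge k_0.$$
From now on, only cells of level $k\ge k_0$ are considered. For each such cell $F$, choose $x_F\in F$ and put
$$y_F:=h(x_F)+r_F(\sqrt k\,b+2\nu).$$
Then
$$\|y_F-h(x_F)\|\le\kappa kr_F/4. \tag{11}$$

**Lemma 5.5.** *For every cell $F$ of level $k\ge k_0$:*

(i) *if $x\in F$, then $r_F\le\sigma(y_F-h(x))\le3r_F$ and $\|y_F-h(x)\|\ge(\sqrt k-1)r_F$;*

(ii) *if $x\in E$ and $x'\in B(x_F,r_F)$, then $\sigma(y_F-h(x))\ge\frac\kappa4\|x'-x\|$;*

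(iii) *if $y\in h(E)$, or $y=y_{F'}$ for a cell $F'\ne F$, then $\sigma(y-y_F)\ge\kappa r_F/2$.*

**Proof.** Part (i) follows from Lemmas 2.2(e) and 5.4(b). It implies (ii) for $x\in F$, because then $\|x'-x\|\le2r_F$.

If $x\notin F$, put $\Delta=\|h(x)-h(x_F)\|$, so that $\Delta\ge kr_F$. By Lemma 2.2(a) and (11),
$$\sigma\bigl(\pm(y_F-h(x))\bigr)\ge\kappa\Delta/2,\qquad\text{while}\qquad\|x'-x\|\le r_F+\Delta\leq2\Delta.$$
This completes (ii), and also proves (iii) for $y\in h(E\setminus F)$.

If $F'$ has level $k'$ and is disjoint from $F$, put $\Delta=\|h(x_{F'})-h(x_F)\|$. Then $\Delta\ge\max\{kr_F,k'r_{F'}\}$, and (11) gives $\sigma(y_{F'}-y_F)\ge\kappa\Delta/2$.

Next, let $y\in h(F)$, or let $y=y_{F'}$ with $F'$ a descendant of $F$. By Lemma 5.4(a),(b) and (11), $\|y-h(x_F)\|\le\frac32r_F$. Hence
$$\sigma(y-y_F)\ge\bigl(\sqrt k\,\sigma(-b)-2-\tfrac32\bigr)r_F\ge\tfrac12r_F,\qquad\sigma(y_F-y)\ge\bigl(2-\tfrac32\bigr)r_F=\tfrac12r_F.$$
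The first inequality proves (iii) for these $y$. The second one, with the two cells interchanged, proves it when $F'$ is an ancestor of $F$. $\square$

We can now describe all possible pairs $(R,R\setminus P)$.

**Theorem 5.6.** *Let $p\le n+1$, let $\Omega\subseteq\mathbb R^n$ be a convex body, and let $E\subseteq S\subseteq\Omega$. There is a bounded function $f:\Omega\to\mathbb R^p$ with*
$$R=S\qquad\text{and}\qquad R\setminus P=E$$
*if and only if $S$ is $m$-rectifiable and $\mathcal H^m(E)=0$.*

**Proof.** Bounded functions satisfy (A), so necessity follows from Theorem 3.1. For sufficiency, a constant function works if $S=\emptyset$. Assume that $S\ne\emptyset$.

Partition $E$ into sets $E^l$, $l=1,3,5,\dots$, and partition $S\setminus E$ into sets $E^l$, $l=2,4,6,\dots$, so that each of them fits in a ball. Empty sets are ignored. For even $l$, choose a bounded expanding map $h^l:E^l\to H$. For odd $l$, let $h^l$, the cells, and the points $x_F,y_F$ be given by Lemmas 5.4 and 5.5.

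Enumerate the cells of all the odd-numbered sets in one sequence. To each cell $F$ in turn, assign one or two previously unused points of $\Omega\cap B(x_F,r_F)$, called its *witnesses*, as follows.

- If this ball contains infinitely many points of $\Omega\setminus S$, take two of them.
- Otherwise, take one point of $S\setminus E$. This is possible because $m\le n$ implies $|E|=0$.

For odd $l$, let $X^l$ consist of $E^l$ and the witnesses of its cells. For even $l$, let $X^l$ be $E^l$ with all witnesses removed. The sets $X^l$ are disjoint, and their union contains $S$. Define a bounded function $f^l$ on $X^l$ by $f^l=h^l$ on $E^l\cap X^l$, and $f^l=y_F$ at the witnesses of $F$.

Consider the problem of minimizing $f^l$ on $X^l$. Using Lemma 2.1 and (2), we classify its points.

- For even $l$, every point is robust and proper, by Lemma 2.2(a).
- For odd $l$, the points of $E^l$ are robust by Lemmas 2.2(a) and 5.5(ii). They are improper by Lemma 5.5(i), since each lies in cells of arbitrarily high level.
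- A witness in $S$ is the only witness of its cell. It is robust and proper by Lemma 5.5(iii), because $X^l$ and $f^l$ are bounded.
- A witness outside $S$ shares its value with another point, so it is not robust.

It remains to combine these problems. Fix a unit vector $u\in H$, choose $\alpha_l>0$ with $\alpha_l\|f^l\|\le\kappa2^{-l}/8$ on $X^l$, and put
$$f:=2^{-l}u+\alpha_lf^l\quad\text{on }X^l.$$
These values lie in $B(0,1)$. If $x\in X^l$ and $x'\in X^{l'}$ with $l'\ne l$, then
$$\sigma(f(x')-f(x))\ge\kappa|2^{-l}-2^{-l'}|-\frac\kappa8(2^{-l}+2^{-l'})\ge\frac\kappa4\,2^{-l}.$$
At all remaining points of $\Omega$, put $f=\Lambda e$. Here $\Lambda$ is so large that $\Lambda e-y\in K$ and $\sigma(\Lambda e-y)\ge1$ for all $y\in B(0,1)$. These points lie outside $S$ and are not efficient.

Thus $\sigma(f(x')-f(x))$ is bounded away from zero for $x\in X^l$ and $x'\in\Omega\setminus X^l$. As $\Omega$ and $f$ are bounded, the classification of the points of $X^l$ remains valid for Problem (1). Hence $R=S$ and $R\setminus P=E$. $\square$

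When $p\ge n+2$, every subset of $\mathbb R^n$ is $m$-rectifiable and $\mathcal H^m$-null. The following example shows that every subset of a convex body is then exceptional.

**Example 5.1.** Let $p\ge n+2$, let $\Omega$ be a convex body, and let $E\subseteq\Omega$ be arbitrary. Take a dense sequence of distinct points $q_k\in\Omega$. Put $\varphi=0$ outside $E$, $\varphi(q_k)=1/k$ if $q_k\in E$, and $\varphi=1$ at the other points of $E$. Consider
$$f(x)=\Bigl(x_1,\dots,x_n,\,-\sum_jx_j,\,\varphi(x),\dots,\varphi(x)\Bigr).$$
As in Example 3.1, the first $n+1$ components make every point robust. Outside $E$, the function $f$ is calm from below, so these points are proper. If $x\in E$, there are points $x'\to x$ with $\varphi(x')\to0<\varphi(x)$, and (2) fails. Hence $R=\Omega$ and $R\setminus P=E$.

The last theorem of this section shows that continuity of the objectives does not improve Theorem 3.1 in the sense of measure.

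**Theorem 5.7.** *Let $\Omega\subseteq\mathbb R^n$ be a convex body, let $p\geq2$, and let $\mu$ be a finite Borel measure on $\Omega$. The following are equivalent:*

(i) *$\mu(R\setminus P)=0$ for every continuous $f:\Omega\to\mathbb R^p$;*

(ii) *$\mu(E)=0$ for every $m$-rectifiable Borel set $E\subseteq\Omega$ with $\mathcal H^m(E)=0$.*

*In particular, for $p=n+1$, statement* (i) *holds if and only if $\mu$ is absolutely continuous with respect to Lebesgue measure. For $p\ge n+2$, it holds only for $\mu=0$.*

**Proof.** For continuous $f$, Lemma 2.1 and (2) show that $R$ and $P$ are countable unions of closed sets. Hence (ii) implies (i), by Theorem 3.1.

Suppose that (ii) fails for a set $E$. After passing to a Borel subset of positive measure, we may assume that $E$ fits in a ball. We may also assume that $\Omega\setminus E$ is dense in $\Omega$, by removing a countable dense set of points that are not atoms of $\mu$.

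Apply Lemma 5.4. By inner regularity, for each $k\geq0$ there are finitely many compact sets, contained in distinct cells of $\mathcal F_k$, whose union $Z_k$ satisfies $\mu(E\setminus Z_k)<2^{-k-2}\mu(E)$. The compact set $Z=\bigcap_kZ_k$ has positive measure. Replace $E$ by $Z$, and replace the cells by their nonempty intersections with $Z$. Properties (a)–(c) of Lemma 5.4 persist. Each level now has finitely many cells, which are compact and hence open in $Z$. By (a) and (b), $h$ is continuous on $Z$.

Define $x_F$ and $y_F$ for these cells as before, and choose distinct points $x'_F\in(\Omega\setminus Z)\cap B(x_F,r_F)$. Let $X$ consist of $Z$ and these points. Put $f_0=h$ on $Z$ and $f_0(x'_F)=y_F$. Each level is finite, and both $\|x'_F-x_F\|$ and $\|y_F-h(x_F)\|$ tend to zero as the level increases. Hence $X$ is compact and $f_0$ is continuous. By Tietze's theorem, extend $f_0$ continuously to $\Omega$.

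Let $\gamma(y):=\min\{\tau:y-\tau e\in-K\}$. This function is continuous, and for some $c>0$ it satisfies
$$\gamma(y+\tau e)=\gamma(y)+\tau,\qquad\sigma(y)\le\max\{\gamma(y),0\}\le c\,\sigma(y).$$
By Lemmas 2.2(a) and 5.5(ii), we have $\gamma(f_0(x')-h(x))\ge\frac\kappa4\|x'-x\|$ for $x\in Z$ and $x'\in X$. Therefore the continuous function
$$\psi(x'):=\max\Bigl\{0,\ \max_{x\in Z}\Bigl[\frac\kappa4\|x'-x\|-\gamma(f_0(x')-h(x))\Bigr]\Bigr\}$$
vanishes on $X$.

Put $f=f_0+\psi e$. Then $\gamma(f(x')-f(x))\ge\frac\kappa4\|x'-x\|$ for all $x\in Z$ and $x'\in\Omega$, so $Z\subseteq R$. Lemma 5.5(i) gives $Z\cap P=\emptyset$. Thus (i) fails.

The final assertions follow because every subset of $\mathbb R^n$ is $m$-rectifiable when $m\ge n$, while $\mathcal H^m$ is Lebesgue measure for $m=n$ and vanishes for $m>n$. $\square$

**Remark 5.1.** The functions constructed in Theorem 5.6 are in general discontinuous. We leave open whether every rectifiable null subset of a convex body is contained in $R\setminus P$ for some continuous $f$.

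## 6. General ordering cones

Let $K\subseteq\mathbb R^p$ now be any closed convex pointed cone with nonempty interior, and put $\sigma(y)=\operatorname{dist}(y,-K)$. Definitions 2.1, 2.3 and 2.4 and condition (A) retain their meaning. Definition 2.3 becomes the norm-based robustness of Rahimi and Soleimani-damaneh (2018). Following Benson (1979), let $P$ be the set of points $\bar x\in\Omega$ with
$$\operatorname{cl}\operatorname{cone}\bigl(f(\Omega)+K-f(\bar x)\bigr)\cap(-K)=\{0\}. \tag{12}$$

**Theorem 6.1.** *Theorems 3.1, 5.6 and 5.7 hold for every such cone $K$.*

**Proof.** We first recall why (12) is equivalent to (2), which is the super efficiency of Borwein and Zhuang (1993). If (2) fails for every $t$, there are nonzero vectors $w_k\in f(\Omega)-f(\bar x)$ with $\sigma(w_k)/\|w_k\|\to0$. A cluster point of $w_k/\|w_k\|$ violates (12).

Conversely, assume (2), and let $\tau_k(w_k+v_k)\to-v$, where $\tau_k\ge0$, $w_k\in f(\Omega)-f(\bar x)$ and $v_k,v\in K$. Then $\sigma(\tau_kw_k)\le\sigma(\tau_k(w_k+v_k))\to0$, so $\tau_kw_k\to0$. Hence $-v\in K$, and $v=0$.

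Next, the dual cone $K^*=\{y:y^Tv\ge0\ \ \forall v\in K\}$ has nonempty interior, and this interior meets $\operatorname{int}K$. Otherwise, separation would give a nonzero vector $y$ that is nonnegative on $K$ and nonpositive on $K^*$. Then $y\in K^*$ and $y^Ty\le0$, which is impossible.

Choose a unit vector $e\in\operatorname{int}K\cap\operatorname{int}K^*$, and put $H=e^\perp$. Then $K\cap H=\{0\}$, and the proofs of Lemmas 2.1 and 2.2 apply unchanged. The proofs of the three theorems use the order only through these two lemmas, inequality (2), the stated properties of $\sigma$, and the inclusion $e\in\operatorname{int}K$. They therefore remain valid. $\square$
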